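# Optimal Lifelong Learning of Decision Trees in Costly Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner that pays for every feature value it reads should pay less per task as it gains experience. Balcan, Blum and Nagarajan studied this problem for $m$ decision trees of depth $d$ over $N$ features, each given by $S$ examples and all assembled from $K$ unknown subtrees. Their protocol makes $O(S(KN+mKd))$ feature evaluations, and they asked whether $Kd$ can be replaced by $K+d$. We show that it can, with no further assumptions. Our deterministic polynomial-time protocol learns at most $K$ targets from scratch and reads at most $K+d-1$ features per example on all the others. The same bound holds for decision lists, where the earlier guarantee was $O(S(K^2N+m(K^2+d)))$, and the protocol extends to streams that contain unrelated targets. We also prove a lower bound of $\Omega(S(KN+m(K+d)))$, so the guarantee is optimal up to a constant factor in all five parameters.

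## 1 Introduction

When a feature is the outcome of a laboratory test or an expensive computation, reading the data can be the main cost of learning. Decision trees are attractive in such domains because a tree of depth $d$ predicts from only $d$ features. Training is far more expensive, since a top-down learner compares all $N$ features before it places even the root. A learner that faces many related tasks can hope to close this gap by letting earlier targets tell it where to look.

Balcan, Blum and Nagarajan [1] formalized this goal. In their model an adversary presents $m$ trees, each built by attaching copies of $K$ unknown incomplete trees, called *metafeatures*, to one another. Their main theorem learns at most $K$ targets from scratch and reads $O(Kd)$ features per example on the rest. The factor $d$ arises because, after a failure, the learner cannot tell where the missing metafeature begins, and so stores up to $d$ guesses. They reach $K+d$ if every metafeature has a private anchor variable at its root, or if every metafeature is reasonably likely to appear at the top of each target. They leave the general case open, and also ask for lower bounds that involve the depth.

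We answer both questions for trees and lists. In Section 3 we present a protocol that never guesses where a metafeature begins. It encodes trees as vectors and represents its knowledge by a subspace. This leads to a notion of *rank* for a set of trees with three properties:

- Trees built from $K$ metafeatures have rank at most $K$.
- If the stored trees have rank $k$, any target that does not raise the rank can be learned from $k+d-1$ features per example.
- The subspace needed for this can be computed in polynomial time.

Together these give a total of $S(KN+m(K+d-1))$ feature evaluations (Theorem 1).

In Section 4 we allow $r$ additional unrelated targets and show that the depth still enters only additively. In Section 5 we show that Theorem 1, which holds for every splitting criterion, is tight for an explicit one. Table 1 summarizes the results.

| Problem | Feature evaluations in [1] | This paper |
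|---|---|---|
| Decision trees | $O(S(KN+mKd))$ | $S(KN+m(K+d-1))$ |
| Decision lists | $O(S(K^2N+m(K^2+d)))$ | $S(KN+m(K+d-1))$ |
| $r$ unrelated targets | $O(S(KN+mK+\sqrt{rKNm}))$ for $d=O(1)$ | $O(S(KN+m(K+d)+\sqrt{rKNm}))$ |
| Lower bound, $r=0$ | $\Omega(KN+mK)$ | $\Omega(S(KN+m(K+d)))$ |

*Table 1: Earlier and new bounds.*

### 1.1 Related Work

The model, the outer protocol of Section 2 and the restart scheme of Section 4 are from [1], whose bounds are, to our knowledge, the best previously known. Bounding the number of failures by a dimension is a device used by Balcan, Blum and Vempala [2] for linear separators and in [1] for monomials, where the targets are vectors to begin with. Costly features have also been studied within a single online task [10, 11], where no structure is shared between targets.

Our techniques have algebraic origins. The encoding of trees is an analogue of Fox's free derivatives [5], and the operators we apply to it are the left quotients used for weighted automata [3]. The closest conceptual precedent is the work of Jaikin-Zapirain [8] on free groups. He shows that the overgroups of least rank of a finitely generated subgroup form a lattice, and describes its largest member by linear algebra over a skew field. Our learned representation is modelled on that largest member, although our proofs are elementary and do not use his results. Combinatorial notions of rank for sets of trees were studied by Karhumäki and Mantaci [9].

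The only outside result we rely on concerns running time. Non-commutative rank is characterized by shrunk subspaces [4] and is computable in polynomial time [6, 7]. We use the algorithm of Ivanyos, Qiao and Subrahmanyam [7], which also finds the subspace.

## 2 Preliminaries

Targets $g^{(1)},\dots,g^{(m)}$ over $N$ Boolean features arrive one at a time. Target $g^{(j)}$ comes with a set $\mathcal S^{(j)}$ of at most $S$ labeled examples, and the learner must output a hypothesis before the next task arrives. Labels are free. Reading one feature of one example costs $1$, and a value once read is remembered. A task therefore never costs more than $SN$.

Following [1], we specify a learner by two routines. UseRep tries to learn a target cheaply from the current representation, and ImproveRep updates the representation after a failure.

> **Algorithm 1: The (UseRep, ImproveRep)-protocol [1]**
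>
> Start with the empty representation. For $j=1,\dots,m$:
> 1. Run UseRep on $\mathcal S^{(j)}$. If it returns a tree, output that tree.
> 2. If it fails, read all of $\mathcal S^{(j)}$, learn $g^{(j)}$ from scratch, output it, and pass it to ImproveRep.

All vector spaces are over $\mathbb Q$. For a node $u$ of a tree $g$, we write $g_u$ for the subtree rooted at $u$. If $u$ is internal, $\mathrm{var}(u)$ is its variable and $u0,u1$ are its children.

| Notation | Meaning |
|---|---|
| $m,\ N,\ S$ | Numbers of tasks, features, and examples per task |
| $\mathcal F,\ K$ | The unknown metafeatures and their number |
| $d,\ s$ | Bounds on the depth and number of internal nodes of a target |
| $G$ | The targets learned from scratch so far |
| $U(G),\ W(G)$ | The learned representation (Section 3) |

*Table 2: Notation.*

## 3 Decision Trees

A decision tree has a variable at each internal node and a label in $\{+,-\}$ at each leaf. No variable occurs twice on a path. A metafeature is an *incomplete* tree, meaning that some leaves may be unlabeled.

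**Definition 1 ([1]).** $\mathbb{DT}(\mathcal F)$ is the set of decision trees obtainable from a member of $\mathcal F$ by repeatedly choosing an unlabeled leaf and either labeling it or replacing it with a copy of a member of $\mathcal F$.

Single tasks are solved by a top-down learner with a given, efficiently computable score $\mathrm{Gain}(\mathcal S,i)$, which depends on the labels and on the values of feature $i$ in $\mathcal S$. If the examples $\mathcal S_u$ reaching a node $u$ all have the same label, then $u$ becomes a leaf with that label (a fixed default if $\mathcal S_u$ is empty). Otherwise $u$ is split on the variable of highest gain among those not used above it. We break ties by smallest index.

**Problem Setup 1 ([1]).** The targets and data satisfy the following conditions.

1. All targets lie in $\mathbb{DT}(\mathcal F)$ for an unknown set $\mathcal F$ of $K$ metafeatures.
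2. The top-down learner, given all features of $\mathcal S^{(j)}$, produces $g^{(j)}$.
3. Every target has depth at most $d$ and at most $s$ internal nodes, where $d,s\ge1$ are known.

As in [1], a task is solved by any tree that is consistent with its data and obeys the depth and size bounds. Our main result is the following.

**Theorem 1.** *In Problem Setup 1, the (UseRep Algorithm 2, ImproveRep Algorithm 3)-protocol solves every task. It learns at most $K$ targets from scratch and evaluates at most $K+d-1$ features per example on every other target. It therefore makes at most*
$$S\big(KN+m(K+d-1)\big)$$
*feature evaluations overall. The protocol is deterministic, does not need to know $K$, and runs in time $\mathrm{poly}(m,N,K,S,s,d)$.*

We first describe the representation, then UseRep, and then ImproveRep.

**Trees as vectors.** A *literal* is a pair $(i,b)\in[N]\times\{0,1\}$. Let $\mathcal V$ be the vector space with one basis vector $[p;i]$ for each finite word $p$ of literals and each $i\in[N]$. For a node $u$ of $g$, let $p_u$ be the word of tests and outcomes leading from the root to $u$. Define
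$$\langle g\rangle=\sum_{u\text{ internal in }g}[p_u;\mathrm{var}(u)].$$
Labels are ignored, and a single leaf is encoded by $0$.

Let $c_i(z)$ be the coefficient of $[\varepsilon;i]$ in $z\in\mathcal V$, where $\varepsilon$ is the empty word. Let $D_{i,b}$ be the linear map that sends $[(i,b)p;j]$ to $[p;j]$, and sends to $0$ every basis vector whose word does not begin with $(i,b)$. If $\mathrm{var}(u)=i$, then
$$c_i\langle g_u\rangle=1,\qquad D_{i,b}\langle g_u\rangle=\langle g_{ub}\rangle,\qquad c_j\langle g_u\rangle=0\ \text{ and }\ D_{j,b}\langle g_u\rangle=0\ \text{ for } j\ne i. \tag{1}$$

We measure a subspace by its dimension, but do not charge for vectors that have no root term and whose branches already lie in the subspace.

**Definition 2.** For a finite-dimensional subspace $W\subseteq\mathcal V$, let
$$W^\circ=\{z\in W:\ c_i(z)=0\text{ and }D_{i,b}z\in W\text{ for all }i,b\},\qquad \rho(W)=\dim W-\dim W^\circ .$$
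A *cover* of a finite set $G$ of trees is a finite-dimensional subspace containing $\langle g\rangle$ for all $g\in G$. The *rank* $\mathrm{rk}(G)$ is the least value of $\rho$ over all covers of $G$. A cover attaining this value is *optimal*.

Note that $W_1\subseteq W_2$ implies $W_1^\circ\subseteq W_2^\circ$. Let $U(G)$ be the span of the vectors $\langle g_u\rangle$ over all $g\in G$ and all nodes $u$ of $g$. By (1), every $D_{i,b}$ maps $U(G)$ into itself. The next lemma finds a single subspace of $U(G)$ that serves for all future targets that leave the rank unchanged.

**Lemma 2.** *Let $U=U(G)$.*

*(a) There is an optimal cover $W=W(G)\subseteq U$ of $G$ that contains every optimal cover of $G$ lying in $U$.*

*(b) If $\mathrm{rk}(G\cup\{g\})=\mathrm{rk}(G)$, then there is a finite-dimensional subspace $V\subseteq\mathcal V$ with*
$$\langle g\rangle\in V,\qquad V\cap U\subseteq W,\qquad V\subseteq W+V^\circ. \tag{2}$$

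*Proof.* Let $V$ be any cover of $G$. Then $V\cap U$ is also a cover. Since $U$ is closed under the maps $D_{i,b}$, we have $(V\cap U)^\circ=V^\circ\cap U$. Hence the natural map $(V\cap U)/(V\cap U)^\circ\to V/V^\circ$ is injective, and
$$\rho(V\cap U)\le\rho(V),\quad\text{with equality only if }V=(V\cap U)+V^\circ. \tag{3}$$

(a) By (3), some optimal cover lies in $U$. Let $W_1,W_2$ be two such covers. From the definition,
$$(W_1\cap W_2)^\circ=W_1^\circ\cap W_2^\circ,\qquad (W_1+W_2)^\circ\supseteq W_1^\circ+W_2^\circ.$$
Taking dimensions gives
$$\rho(W_1+W_2)+\rho(W_1\cap W_2)\le\rho(W_1)+\rho(W_2)=2\,\mathrm{rk}(G).$$
Both subspaces on the left are covers, so both are optimal. An optimal cover in $U$ of largest dimension therefore contains all the others.

(b) Let $V$ be an optimal cover of $G\cup\{g\}$. Then $\mathrm{rk}(G)\le\rho(V\cap U)\le\rho(V)=\mathrm{rk}(G)$. So $V\cap U$ is an optimal cover of $G$, and it lies in $W$ by (a). Equality holds in (3), which gives $V\subseteq W+V^\circ$. ∎

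**Using the representation.** Our representation is the pair $U=U(G)$, $W=W(G)$. Initially $G$ is empty and $U=W=\{0\}$. For each variable $i$, let
$$Z_i=\{z\in U:\ c_j(z)=0\text{ and }D_{j,b}z\in W\text{ for all }j\neq i\text{ and }b\in\{0,1\}\}.$$
In view of (1), these are the vectors that behave, modulo $W$, like trees with $i$ at the root.

UseRep grows a tree from the top. At each node $u$ it keeps a subspace $L_u$, with $W\subseteq L_u\subseteq U$, that describes what may come next. It evaluates feature $i$ only if $L_u\cap Z_i$ contains a vector with a nonzero root coefficient.

> **Algorithm 2: UseRep for decision trees**
>
> **Input:** $U$, $W$, data $\mathcal S$, and bounds $d,s$.
>
> Let $\tilde g$ be a single unlabeled leaf, and set $L_{\rm root}=W$. While $\tilde g$ has an unlabeled leaf $u$:
> 1. If all examples in $\mathcal S_u$ have the same label, label $u$ as the top-down learner does and go to the next leaf.
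> 2. Let $\mathcal I_u$ be the set of variables $i$, not used above $u$, such that $c_i(z)\neq0$ for some $z\in L_u\cap Z_i$.
> 3. Fail if $\mathcal I_u$ is empty, if $u$ has depth $d$, or if $\tilde g$ already has $s$ internal nodes.
> 4. Evaluate the features $\mathcal I_u$ on $\mathcal S_u$. Split $u$ on the $i\in\mathcal I_u$ of highest gain, breaking ties by smallest index.
> 5. For $b\in\{0,1\}$, set $L_{ub}=W+D_{i,b}(L_u\cap Z_i)$.
>
> **Output** $\tilde g$.

**Theorem 3.** *Run Algorithm 2 with $U(G)$ and $W(G)$ on a task with target $g$ that satisfies conditions 2 and 3 of Problem Setup 1. Let $k=\mathrm{rk}(G)$.*

*(a) If $\mathrm{rk}(G\cup\{g\})=k$, the algorithm outputs $g$.*

*(b) Any tree it outputs is consistent with the data and obeys the depth and size bounds.*

*(c) It evaluates at most $k+d-1$ features per example, whether or not it fails.*

*Proof.* Part (b) is enforced by Steps 1 and 3. Parts (a) and (c) are Lemmas 4 and 5 below. ∎

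**Lemma 4.** *If $\mathrm{rk}(G\cup\{g\})=\mathrm{rk}(G)$, then Algorithm 2 outputs $g$.*

*Proof.* Take $V$ as in (2). We show by induction that $\tilde g$ agrees with $g$ at every node processed so far, and that every node $u$ of $\tilde g$ satisfies
$$\langle g_u\rangle\in L_u+V. \tag{4}$$
At the root, (4) holds because $\langle g\rangle\in V$.

Let $u$ be the next leaf to be processed. The same examples reach $u$ in $\tilde g$ and in $g$. If $u$ is a leaf of $g$, Step 1 labels it correctly. Otherwise $\mathcal S_u$ contains both labels. Let $i$ be the variable at $u$ in $g$.

By (4), the inclusion $V\subseteq W+V^\circ$, and $W\subseteq L_u$, we can write
$$\langle g_u\rangle=z+z',\qquad z\in L_u,\quad z'\in V^\circ .$$
Every $c_j$ vanishes on $z'$. So by (1), $c_i(z)=1$ and $c_j(z)=0$ for $j\ne i$. For $j\neq i$, (1) also gives $D_{j,b}z=-D_{j,b}z'$. The left side lies in $U$ and the right side lies in $V$, so $D_{j,b}z\in V\cap U\subseteq W$. Thus $z\in L_u\cap Z_i$. Since $g$ repeats no variable on a path, $i\in\mathcal I_u$.

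Step 3 does not fail, because $u$ is an internal node of $g$ that has not yet been split and $g$ obeys the depth and size bounds. Variable $i$ wins the gain comparison among all unused variables, so it also wins within $\mathcal I_u$, and Step 4 selects it. Finally,
$$\langle g_{ub}\rangle=D_{i,b}z+D_{i,b}z'\in L_{ub}+V,$$
which is (4) for both children. ∎

For the cost bound, we charge the features that an example reads but does not use to independent directions in one $k$-dimensional space.

**Lemma 5.** *Algorithm 2 evaluates at most $k+d-1$ features per example, where $k=\rho(W)$.*

*Proof.* For each variable $i$, let $Q_i$ be a separate copy of $\mathbb Q\oplus(U/W)\oplus(U/W)$. Define the linear map
$$\psi:U\to\bigoplus_{i\in[N]}Q_i,\qquad \psi(z)=\big(c_i(z),\ D_{i,0}z+W,\ D_{i,1}z+W\big)_{i\in[N]}.$$
Then $\psi(Z_i)\subseteq Q_i$. The kernel of $\psi$ restricted to $W$ is $W^\circ$, so $T=\psi(W)$ has dimension $k$.

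Fix an example on which at least one feature is evaluated. The nodes at which Step 4 is applied to it form a path $u_1,\dots,u_\ell$ from the root, with $1\le\ell\le d$. Their variables $v_1,\dots,v_\ell$ are distinct. Write $L_t=L_{u_t}$, and let
$$E_t=\mathcal I_{u_t}\setminus\big(\{v_1,\dots,v_\ell\}\cup\mathcal I_{u_1}\cup\dots\cup\mathcal I_{u_{t-1}}\big),\qquad J_t=E_t\cup\{v_t\}.$$
Exactly $\ell+\sum_t|E_t|$ features are evaluated on the example. The sets $J_1,\dots,J_\ell$ are pairwise disjoint.

Let $q_0=0$, and let $q_t=\dim\psi(L_t\cap Z_{v_t})$ for $t\ge1$. We claim that
$$\dim (L_t/W)\le q_{t-1}. \tag{5}$$
For $t=1$ this holds because $L_1=W$. For $t>1$, Step 5 makes $L_t/W$ the image of $L_{t-1}\cap Z_{v_{t-1}}$ under a map $z\mapsto D_{v_{t-1},b}z+W$. This map is a component of $\psi$, which proves (5). It follows that $T$ has codimension at most $q_{t-1}$ in $\psi(L_t)$.

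Now consider
$$Y_t=\sum_{i\in J_t}\psi(L_t\cap Z_i)\ \subseteq\ \psi(L_t)\cap\bigoplus_{i\in J_t}Q_i .$$
The summands lie in different blocks $Q_i$, so the sum is direct. Each summand is nonzero because $J_t\subseteq\mathcal I_{u_t}$. Hence $q_t\ge1$ and $\dim Y_t\ge|E_t|+q_t$. The codimension bound then gives
$$\dim(Y_t\cap T)\ge|E_t|+q_t-q_{t-1}.$$
Since the sets $J_t$ are disjoint, the sum of the subspaces $Y_t\cap T$ of $T$ is direct. Adding the inequalities, we obtain
$$k\ \ge\ \sum_{t=1}^\ell\big(|E_t|+q_t-q_{t-1}\big)\ =\ \sum_{t=1}^\ell|E_t|+q_\ell\ \ge\ \sum_{t=1}^\ell|E_t|+1 .$$
So at most $\ell+k-1\le k+d-1$ features are evaluated. ∎

**Improving the representation.** After a failure we store the target and recompute the two subspaces.

> **Algorithm 3: ImproveRep for decision trees**
>
> **Input:** the stored set $G$ and a target $g$ learned from scratch.
> 1. Set $G\leftarrow G\cup\{g\}$.
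> 2. Compute and return $U(G)$ and $W(G)$, as in Lemma 12 of Appendix A.

By Theorem 3(a), every failure raises the rank. It remains to bound how high the rank can go.

**Lemma 6.** *(a) $\mathrm{rk}(\emptyset)=0$, and $\mathrm{rk}(G)\le\mathrm{rk}(G\cup\{g\})\le\mathrm{rk}(G)+1$ for all $G$ and $g$.*

*(b) If $G\subseteq\mathbb{DT}(\mathcal F)$, then $\mathrm{rk}(G)\le|\mathcal F|$.*

*Proof.* (a) The zero space covers $\emptyset$, and every cover of $G\cup\{g\}$ covers $G$. Adding the vector $\langle g\rangle$ to a cover $V$ of $G$ raises $\dim V$ by at most one and does not shrink $V^\circ$.

(b) Metafeatures with no internal node can be ignored. Fix a construction of each $g\in G$ from $\mathcal F$. It partitions the internal nodes of $g$ among copies of metafeatures. Wherever a copy has a leaf, $g$ has either a leaf or the root of another copy.

Let $R$ be the span of all $\langle g_u\rangle$ such that $g\in G$ and $u$ is the root of a copy. Let $\Delta$ be the span of all differences $\langle g_u\rangle-\langle g'_{u'}\rangle$ such that $g,g'\in G$ and $u,u'$ are copies of the same internal node of the same metafeature. Then $V=R+\Delta$ covers $G$.

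We claim that $\Delta\subseteq V^\circ$. Consider a generator $\delta=\langle g_u\rangle-\langle g'_{u'}\rangle$, where $u$ and $u'$ copy a node $w$ of $f\in\mathcal F$ with variable $i$. By (1), $c_j(\delta)=0$ for all $j$, and $D_{j,b}\delta=0$ for $j\ne i$. Moreover,
$$D_{i,b}\,\delta=\langle g_{ub}\rangle-\langle g'_{u'b}\rangle .$$
If $wb$ is internal in $f$, this is another generator of $\Delta$. If $wb$ is a leaf of $f$, each of the two terms is either $0$ or a generator of $R$. In both cases $D_{i,b}\delta\in V$, which proves the claim.

Modulo $\Delta$, the generators of $R$ that come from the same metafeature coincide. Therefore $\rho(V)\le\dim(V/\Delta)\le|\mathcal F|$. ∎

*Proof of Theorem 1.* Every task is solved, either by Theorem 3(b) or by learning the target from scratch. By Theorem 3(a) and Lemma 6(a), each failure raises $\mathrm{rk}(G)$ by exactly one. So $\mathrm{rk}(G)=|G|$ at all times, and this is the number of failures so far.

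Only true targets are stored, so $G\subseteq\mathbb{DT}(\mathcal F)$, and Lemma 6(b) gives $|G|\le K$. The at most $K$ failed tasks cost at most $SN$ each. By Theorem 3(c), every other task costs at most $S(K+d-1)$. The running time follows from Lemmas 12 and 13 in Appendix A. ∎

### 3.1 Decision Lists

Lists receive a separate protocol in [1], which learns $O(K^2)$ targets from scratch and reads $O(K^2+d)$ features per example on the rest. A list of length at most $d$ is a tree with $s=d$, so Theorem 1 improves both quantities.

**Corollary 7.** *For decision lists of length at most $d$ in Problem Setup 1, the same protocol learns at most $K$ targets from scratch and makes at most $S(KN+m(K+d-1))$ feature evaluations.*

## 4 The Agnostic Case

We next let the adversary insert targets that are unrelated to the others.

**Problem Setup 2 ([1]).** The stream has $m+r$ tasks, all satisfying conditions 2 and 3 of Problem Setup 1. The targets of $m$ *good* tasks lie in $\mathbb{DT}(\mathcal F)$, where $|\mathcal F|=K$. The other $r$ targets are *bad*, and their positions are unknown. Only evaluations on good tasks are counted.

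We combine our routines with the expansion-and-restart scheme that [1] analyzes for $d=O(1)$. Given $K$ and an integer $h\ge1$, run the protocol of Theorem 1, but reset to the empty representation whenever $|G|$ reaches $K+h$.

**Theorem 8.** *In Problem Setup 2, this protocol solves every task and makes at most*
$$S\big((1+r/h)KN+m(K+h+d)\big)$$
*evaluations on the good tasks. For $h=\max\{1,\lceil\sqrt{rKN/m}\,\rceil\}$, this is $O\big(S(KN+m(K+d)+\sqrt{rKNm})\big)$.*

*Proof.* Theorem 3 and Lemma 6(a) do not assume that the targets are related. So every task is solved, and $\mathrm{rk}(G)=|G|$ holds throughout.

Let $G'$ be the set of good targets in $G$. Lemma 6 gives
$$|G|=\mathrm{rk}(G)\le\mathrm{rk}(G')+|G\setminus G'|\le K+|G\setminus G'|,$$
so $|G'|\le K$. The resets divide the stream into phases, each of which has at most $K$ failures on good tasks. A phase that ends in a reset also has at least $h$ failures on bad tasks. There are thus at most $1+r/h$ phases, and at most $(1+r/h)K$ good targets are learned from scratch. By Theorem 3(c), every other good task costs at most $S(K+h+d)$. ∎

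## 5 Lower Bounds

The bound $\Omega(KN+mK)$ of [1] hides a decision stump in a pool of $N$ or $K$ features. We keep these two pools, but make each wrong feature expensive to rule out, which supplies the factor $S$. A third construction supplies the term $Smd$.

In this section, $\mathrm{Gain}(\mathcal S,i)\in\{0,1,2\}$ is the number of sides of the split on $i$ that are nonempty and carry a single label.

**Theorem 9.** *Let $K,d\ge2$, $s\ge d$, $S\ge2d$, $m\ge K$ and $N\ge2(K+d)$. Suppose a randomized learner, on every stream satisfying Problem Setup 1 for this gain, solves each task with probability at least $2/3$. Then on some such stream of decision lists, its expected number of feature evaluations is $\Omega(S(KN+m(K+d)))$.*

All three terms come from the following search problem.

**Lemma 10.** *There are $n\ge2$ groups of $\ell$ cells each. A uniformly random group is special and has no marked cell. Every other group has one marked cell, chosen uniformly and independently. Suppose an algorithm probes cells and outputs a set of at most $n/2$ groups that contains the special group with probability at least $2/3$. Then it makes at least $n\ell/576$ probes in expectation.*

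*Proof.* Assume that no cell is probed twice, and let $q=n\ell/48$. Truncate the algorithm so that it stops with empty output if it is about to exceed $q$ probes or has found a mark in every group.

Generate the input by first marking a random cell in *every* group, and then erasing the mark of an independent uniform group $y$. Run the truncated algorithm on the fully marked input. Let $A$ be its output and $M$ the set of groups whose mark it finds. The pair $(A,M)$ is independent of $y$. If $y\notin M$, the run on the true input with the same random bits is identical. Hence the original algorithm succeeds within $q$ probes with probability at most
$$\Pr[y\in A\cup M]\le \frac12+\frac{\mathbb E|M|}{n}.$$

If the first $j-1$ probes in a group miss its mark, the $j$-th finds it with conditional probability $1/(\ell-j+1)$. For $j\le\ell/2$ this is at most $2/\ell$, so such probes find at most $2q/\ell$ marks in expectation. At most $2q/\ell$ groups receive more than $\ell/2$ probes. Thus $\mathbb E|M|\le4q/\ell=n/12$.

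The original algorithm therefore makes more than $q$ probes with probability at least $2/3-7/12=1/12$. ∎

*Proof of Theorem 9.* For $y\in\{d,\dots,N\}$, let $g^y$ be the list that tests $x_1,\dots,x_{d-1},x_y$ in order, outputs $+$ at the first $1$, and outputs $-$ if there is none.

Each data set below consists of the zero vector labeled $-$, the unit vectors $e_1,\dots,e_{d-1}$ labeled $+$, and at most $S-d$ *extra* examples labeled $+$. Call an extra example *deep* if it has $x_1=\dots=x_{d-1}=0$. We will ensure the following condition.

$(\ast)$ There is a deep example, and $y$ is the only feature equal to $1$ on all deep examples.

Under $(\ast)$, the top-down learner produces $g^y$. Indeed, at a node reached by the zero vector and by some positive example, a feature has gain $2$ exactly when it equals $1$ on all positive examples there. After the splits on $x_1,\dots,x_{i-1}$, with $i<d$, both $e_i$ and a deep example remain, so no feature has gain $2$. Feature $i$ has gain $1$ and wins the tie. After $d-1$ splits only the zero vector and the deep examples remain, and $y$ alone has gain $2$.

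Also under $(\ast)$, every consistent tree of depth at most $d$ reveals $y$. The path of the zero vector must test each of $x_1,\dots,x_{d-1}$, in order to separate it from the unit vectors. Only one test remains to separate it from all deep examples, and that test must be $x_y$.

We use two kinds of random task, both satisfying $(\ast)$. Entries not specified are $0$.

*Column tasks.* Fix a pool $P\subseteq\{d,\dots,N\}$ with $|P|\ge2$, and take $S-d$ extra examples. The groups are the features in $P$, and the cells of a group are its values on the extra examples. Marked cells hold $0$ and unmarked cells hold $1$. Then $y$ is the special group. By Lemma 10, solving the task with probability $2/3$ takes at least $|P|(S-d)/576=\Omega(S|P|)$ evaluations in expectation.

*Row tasks.* Take $n=2\lfloor(S-d)/2\rfloor\ge2$ extra examples. The first half have $x_d=1$ and the second half have $x_{d+1}=1$. The groups are the extra examples, and the cells of a group are its first $d-1$ features. Marked cells hold $1$ and unmarked cells hold $0$. The special group is the only deep example, and $y\in\{d,d+1\}$ identifies the half that contains it. By Lemma 10, the expected cost is at least $n(d-1)/576=\Omega(Sd)$.

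Now consider three random streams:

1. $K$ independent column tasks with $P=\{d,\dots,N\}$, followed by $m-K$ repetitions of the last one.
2. $m$ independent column tasks with a fixed pool of size $K$.
3. $m$ independent row tasks.

Each stream has at most $K$ distinct targets, which can serve as $\mathcal F$. Lemma 10 applies to every independently drawn task, because the preceding tasks can be simulated with private randomness. The expected costs of the three streams are therefore $\Omega(SKN)$, $\Omega(SmK)$ and $\Omega(Smd)$. The largest is at least a third of their sum, and some realization of that stream has at least this expected cost. ∎

## 6 Discussion and Open Problems

Theorems 1 and 9 determine the worst-case cost of lifelong decision tree learning in this model up to a constant factor. The learner achieves this cost without recovering the metafeatures, or even the boundaries between them.

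Several questions remain. First, ImproveRep is called at most $K$ times, but it relies on a general algorithm for non-commutative rank. A direct combinatorial algorithm could make it practical. Second, our lower bound uses one particular gain function and requires exact consistency with the data. We do not know whether it persists for information gain, or what the right dependence on $S$ is when a small error is allowed. Finally, we have not shown that the term $\sqrt{rKNm}$ in Theorem 8 is necessary.

## Appendix A: Running Time for Decision Trees

For a finite family $\mathcal B$ of linear maps $E\to H$ and a subspace $X\subseteq E$, write $\mathcal BX=\sum_{B\in\mathcal B}B(X)$.

**Theorem 11 ([7, Theorem 1.5], with [4, Theorem 1]).** *There is a deterministic algorithm that, given a finite family $\mathcal B$ of rational $n\times n$ matrices, outputs a basis of a subspace $X\subseteq\mathbb Q^n$ maximizing $\dim X-\dim\mathcal BX$. Its running time is polynomial in the bit length of the input.*

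The same holds for maps $E\to H$ between spaces of different dimensions. If $H$ is smaller, embed it in a larger space. If $E$ is smaller, add a direct summand $E'$ on which all the maps vanish. Every maximizer then contains $E'$, and so has the form $X\oplus E'$ for a maximizer $X$ of the original problem.

**Lemma 12.** *Given a set $G$ of trees with at most $s$ internal nodes each, bases of $U(G)$ and $W(G)$ can be computed deterministically in time $\mathrm{poly}(|G|,s,N)$.*

*Proof.* The space $U=U(G)$ is spanned by at most $|G|s$ explicit $0/1$ vectors, each with at most $s$ nonzero entries. Gaussian elimination gives a basis of $U$ and the matrices of all $c_i$ and $D_{i,b}$ in this basis. Write $n=\dim U$, $W=W(G)$ and $k=\mathrm{rk}(G)$.

Let $W_0$ be the span of $\{\langle g\rangle:g\in G\}$, and let $E=\{z\in U:c_i(z)=0\text{ for all }i\}$. For a subspace $X\subseteq E$, define
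$$\Gamma(X)=W_0+X+\sum_{i,b}D_{i,b}X,\qquad \phi(X)=\dim\Gamma(X)-\dim X .$$
The space $\Gamma(X)$ is a cover of $G$ inside $U$, and $X\subseteq\Gamma(X)^\circ$. Hence
$$\phi(X)\ge\rho(\Gamma(X))\ge k. \tag{6}$$

For $X=W^\circ$ we have $\Gamma(W^\circ)\subseteq W$, so $\phi(W^\circ)\le\rho(W)=k$. By (6) equality holds, and so $\Gamma(W^\circ)=W$. Conversely, if $\phi(X)=k$, then $\Gamma(X)$ is an optimal cover by (6). Lemma 2(a) gives $\Gamma(X)\subseteq W$, and therefore $X\subseteq\Gamma(X)^\circ\subseteq W^\circ$.

Thus $W^\circ$ minimizes $\phi$ and contains every other minimizer. Since $0\le\dim X\le n$, it is the unique maximizer of $\dim X-(n+1)\phi(X)$.

Let $H=U/W_0$, and let $\mathcal B$ consist of the maps $E\to H$ induced by the inclusion $E\subseteq U$ and by the $D_{i,b}$. Then $\dim\Gamma(X)=\dim W_0+\dim\mathcal BX$. So $W^\circ$ is the unique maximizer of
$$(n+2)\dim X-(n+1)\dim\mathcal BX. \tag{7}$$

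To remove the weights, let $\hat{\mathcal B}$ consist of all maps $E^{n+2}\to H^{n+1}$ that apply one member of $\mathcal B$ to one input coordinate, place the result in one output coordinate, and put zero in the others. For a subspace $\hat X\subseteq E^{n+2}$, let $X\subseteq E$ be the sum of its coordinate projections. Then $\hat X\subseteq X^{n+2}$, and both spaces have image $(\mathcal BX)^{n+1}$ under $\hat{\mathcal B}$. Any maximizer of $\dim\hat X-\dim\hat{\mathcal B}\hat X$ therefore equals $X^{n+2}$ for a maximizer $X$ of (7).

One application of Theorem 11 to $\hat{\mathcal B}$ thus yields $W^\circ$, and from it $W=\Gamma(W^\circ)$. ∎

**Lemma 13.** *Given the output of Lemma 12, Algorithm 2 runs in time $\mathrm{poly}(|G|,N,S,s,d)$.*

*Proof.* The algorithm processes at most $2s+1$ nodes. At each node it performs $O(N)$ gain computations and $O(N)$ linear-algebra operations on subspaces of $U$.

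It remains to check that bit lengths stay polynomial along a path. Suppose the path to $u$ has literals $(v_1,b_1),\dots,(v_t,b_t)$. By Step 5, $L_u$ is the projection onto $z_{t+1}$ of the solutions $(z_1,\dots,z_{t+1})\in U^{t+1}$ of
$$z_1\in W,\qquad z_j\in Z_{v_j}\quad\text{and}\quad z_{j+1}-D_{v_j,b_j}z_j\in W\qquad(1\le j\le t).$$
This is a single linear system of polynomial bit length. Computing each $L_u$ directly from it by Gaussian elimination takes polynomial time. ∎
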